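\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Tay}{\mathcal{T}}
\newcommand{\TL}{\mathcal{T}_{\mathcal{L}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\tstar}{\theta^*}
\newcommand{\gl}{\gamma_\ell}
\newcommand{\gu}{\gamma_u}
\newcommand{\gbar}{\bar{\gamma}_\ell}
\newcommand{\tl}{\tau_\ell}
\newcommand{\tu}{\tau_u}
\newcommand{\lam}{\lambda_n}
\newcommand{\rbar}{\bar{\rho}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of fast global convergence for\\[4pt]
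gradient methods in high dimensions}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Agarwal, Negahban and Wainwright showed that restricted strong
convexity and restricted smoothness make projected and composite
gradient descent converge geometrically, until the statistical
precision of the problem is reached. We give short, self-contained
proofs of both of their theorems, with the stated constants. For the
projected method, the contraction comes from the fact that the optimum
is a fixed point, together with an identity between three Taylor
errors. For the composite method, the original proof divides the
iterations into epochs and controls them by a doubly exponential
induction. We replace this construction by one inequality, which bounds
the tolerance terms linearly in the excess loss. The excess loss then
contracts at every step above the tolerance, and the doubly logarithmic
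term disappears from the iteration count.
\end{abstract}

\section{Introduction}

Estimators of sparse vectors and low-rank matrices are often defined by
minimizing a convex loss under a norm constraint or a norm penalty, and
they are usually computed by gradient methods. The classical guarantees
of geometric convergence for these methods assume strong convexity and
smoothness~\cite{Nes04}. When the dimension $d$ is much larger than the
sample size $n$, the first assumption typically fails, and the second
holds only with a very large constant. Agarwal, Negahban and
Wainwright~\cite{ANW} showed that two weaker conditions suffice, namely
restricted strong convexity (RSC) and restricted smoothness (RSM). Each
allows a slack proportional to the square of the regularizer. Their main
result has two parts: Theorem~1 treats projected gradient descent for
the constrained problem, and Theorem~2 treats composite gradient descent
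for the penalized one.

The proofs in~\cite{ANW} rest on five lemmas. For the first theorem, a
cone inequality is derived around the true parameter, transferred to the
optimum, and inserted into a perturbed form of Nesterov's gradient
mapping inequality. The second proof is considerably longer. Its cone
inequality depends on a bound for the excess loss, while the decrease of
the excess loss depends on the cone inequality. The two are therefore
improved alternately over a sequence of epochs, whose lengths and
tolerances are tracked by coupled recursions.

Later work has extended these results in several directions. Loh and
Wainwright~\cite{LW} treat nonconvex losses and penalties, and their
iteration count retains the doubly logarithmic term produced by the
epochs. Qu et al.~\cite{QLX} state a purely logarithmic count for a
variance-reduced method, but assume global smoothness. Direct arguments
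are also known in neighboring settings. For least squares, Oymak et
al.~\cite{ORS} express the rate through the bilinear form of the
iteration matrix on a descent cone. Barber and Ha~\cite{BH} analyze
projected gradient descent when the slack in RSC and RSM is a fixed
number. The slack in~\cite{ANW} varies with the iterates, however, and
replacing it by its maximum over the feasible set gives a tolerance
governed by the constraint radius instead of the statistical error.
Karimi et al.~\cite{KNS} give short proofs from a Polyak--\L ojasiewicz
inequality and a Lipschitz gradient, and Chaudhry et al.~\cite{CMY}
localize these two hypotheses to the trajectory. We know of no earlier
proof of the two theorems, in their full generality, that is simpler
than the original.

This paper gives such a proof, based on two observations. The first is
that the projected method can be compared directly with its fixed point.
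The inner product that arises is exactly a signed sum of three Taylor
errors, of which RSC controls two and RSM the third. No descent lemma is
needed, and the cone inequality can be centered at the optimum from the
start. The second observation concerns the composite method. There the
error $r$, measured in the regularizer, satisfies a bound of the form
$r \leq b + 2\eta/\lam$, where $\eta$ is the excess loss and $\lam$ is
the penalty weight. Squaring this bound produces a term in $\eta^2$,
which is what the epochs are built to handle. We multiply it by $r$
instead. Since $r$ is at most the diameter of the feasible set, the
result is linear in $\eta$ and can be absorbed in a single step.

The remaining ingredients are known. Lemma~\ref{LemCone} is a form of
the decomposability inequality of Negahban et al.~\cite{NRWY}, and the
first half of the proof of Lemma~\ref{LemLinear} is the cone argument
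of~\cite{NRWY,ANW}. The identity between Taylor errors is the
three-point identity of Chen and Teboulle~\cite{CT}. Applying firm
non-expansiveness at a fixed point is standard (e.g.,~\cite{OLT}), and
when there is no slack our recursion gives the known factor
$(\gu-\gl)/(\gu+\gl)$, as in~\cite{BH}. Comparing a composite step with
a point on the segment to the optimum is due to Nesterov~\cite{Nes13},
and is also used in~\cite{ANW}.

Section~\ref{SecBackground} fixes the setting, and Section~\ref{SecMain}
states the theorems and compares them with the original statements.
Complete proofs appear in Section~\ref{SecProofs}.
Appendix~\ref{AppConv}, on which the proofs do not depend, examines two
conventions that are implicit in~\cite{ANW}.

\section{Background and problem formulation}
\label{SecBackground}

We recall the framework of~\cite{ANW}, keeping its notation where
possible.

\subsection{Estimators and gradient updates}

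Let $\Omega \subseteq \real^d$ be closed and convex, let the loss
$\Loss$ be convex and differentiable on $\Omega$, and let $\Reg$ be a
norm on $\real^d$ with dual norm $\Reg^*$. We write $\norm{\cdot}$ for
the Euclidean norm, and set
$\Ball(\rho) := \{\theta \in \Omega \mid \Reg(\theta) \leq \rho\}$.
Given $\rho, \rbar, \lam > 0$, the \emph{constrained} and
\emph{regularized} estimators are
\begin{align}
\that &\in \arg\min_{\theta \in \Ball(\rho)} \Loss(\theta),
\label{EqnCon}\\
\that &\in \arg\min_{\theta \in \Ball(\rbar)} \phi(\theta),
\qquad \text{where } \phi := \Loss + \lam \Reg.
\label{EqnReg}
\end{align}
Fix $\gu > 0$, and let $\Pi$ be the Euclidean projection onto
$\Ball(\rho)$. \emph{Projected gradient descent} for the
problem~\eqref{EqnCon} is the recursion
\begin{equation}
\label{EqnProj}
\theta^{t+1} = \Pi\big(\theta^t - \nabla\Loss(\theta^t)/\gu\big).
\end{equation}
\emph{Composite gradient descent} for the problem~\eqref{EqnReg} takes
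$\theta^{t+1}$ to be the minimizer over $\Ball(\rbar)$ of
\begin{equation}
\label{EqnComp}
\phi_t(\theta) := \Loss(\theta^t)
+ \ip{\nabla\Loss(\theta^t)}{\theta-\theta^t}
+ \frac{\gu}{2}\norm{\theta-\theta^t}^2 + \lam\Reg(\theta).
\end{equation}
Both methods start from a feasible point $\theta^0$. The proofs
in~\cite{ANW} use this convention too, and Theorem~\ref{ThmCon} is false
without it (see Appendix~\ref{AppStart}). We denote the true parameter
by $\tstar \in \Omega$, and the \emph{statistical error} by
$\Delta^* := \that - \tstar$.

\subsection{Restricted strong convexity and smoothness}

The Taylor error of a differentiable function $f$ is
$\Tay_f(x;y) := f(x) - f(y) - \ip{\nabla f(y)}{x-y}$. We write $\TL$
when $f = \Loss$.

\begin{definition}
The loss satisfies RSC and RSM on a set $\Omega' \subseteq \Omega$, with
curvatures $\gl,\gu > 0$ and tolerances $\tl,\tu \geq 0$, if for all
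$x,y \in \Omega'$,
\begin{equation*}
\frac{\gl}{2}\norm{x-y}^2 - \tl\Reg^2(x-y)
\;\overset{\mathrm{RSC}}{\leq}\; \TL(x;y)
\;\overset{\mathrm{RSM}}{\leq}\;
\frac{\gu}{2}\norm{x-y}^2 + \tu\Reg^2(x-y).
\end{equation*}
\end{definition}

\noindent As in~\cite{ANW}, the set $\Omega'$ is understood to contain
$\that$ and the iterates.

\subsection{Decomposable regularizers}

\begin{definition}
A pair of subspaces $\M \subseteq \Mbar$ of $\real^d$ is
$\Reg$-decomposable if $\Reg(m+v) = \Reg(m) + \Reg(v)$ whenever
$m \in \M$ and $v \in \Mbar^\perp$. Its compatibility constant $\Psi$ is
the least non-negative number such that $\Reg(u) \leq \Psi\norm{u}$ for
all $u \in \Mbar$.
\end{definition}

For the $\ell_1$-norm, for instance, both subspaces can be taken to be
the vectors supported on a given set of $s$ coordinates, and then
$\Psi = \sqrt{s}$. From now on we fix an arbitrary decomposable pair. We
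let $\tstar_{\M}$ be the orthogonal projection of $\tstar$ onto $\M$,
and define the approximation error
\[
\sigma := \Reg(\tstar - \tstar_{\M})
= \Reg\big(\Pi_{\M^\perp}(\tstar)\big).
\]

\section{Main results and some consequences}
\label{SecMain}

We state each theorem as a bound on a single step, from which the
corresponding statement in~\cite{ANW} follows by iteration. In each
case, $\kappa$ and $\epsilon^2$ are exactly the quantities defined
there.

\subsection{Geometric convergence of projected gradient}

Assuming that $16\Psi^2\tu < \gu$, define the contraction coefficient
and the tolerance
\begin{equation}
\label{EqnConstCon}
\kappa := \frac{\gu - \gl + 16\Psi^2(\tu+\tl)}{\gu - 16\Psi^2\tu},
\qquad
\epsilon^2 := \frac{32(\tu+\tl)}{\gu}
\big(2\sigma + \Psi\norm{\Delta^*} + 2\Reg(\Delta^*)\big)^2.
\end{equation}

\begin{theorem}
\label{ThmCon}
Assume RSC, RSM and $0 < \kappa < 1$. Let $\that$ solve the
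problem~\eqref{EqnCon}, with $\Reg(\that) = \rho$. Then for every
$t \geq 0$, the iterates~\eqref{EqnProj} satisfy
\begin{equation}
\label{EqnStepCon}
\norm{\theta^{t+1}-\that}^2 \leq
\kappa\norm{\theta^t-\that}^2 + \epsilon^2,
\end{equation}
and consequently
\begin{equation}
\label{EqnRateCon}
\norm{\theta^{t+1}-\that}^2 \leq
\kappa^{t+1}\norm{\theta^0-\that}^2 + \frac{\epsilon^2}{1-\kappa}.
\end{equation}
\end{theorem}

\paragraph{Remarks:}
Theorem~1 of~\cite{ANW} is the bound~\eqref{EqnRateCon} with $\kappa^t$
in place of $\kappa^{t+1}$. The proof in the arXiv version of that paper
passes from an inequality $r \leq 2\Psi a + \nu$ to
$r^2 \leq 4\Psi^2a^2 + 2\nu^2$, where the coefficient $4$ should be $8$.
Correcting it would double the $\tu$ terms in $\kappa$. The argument
below obtains the constants as they were stated.

When the model is exact, the tolerance can be compared directly with the
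statistical error.

\begin{corollary}
\label{CorExact}
If in addition $\tstar \in \M$ and $\rho \leq \Reg(\tstar)$, then
$\epsilon^2 \leq 800\,\Psi^2(\tu+\tl)\norm{\Delta^*}^2/\gu$.
\end{corollary}

\noindent This is a quantitative form of Corollary~1 in~\cite{ANW}. The
applications in that paper require a probabilistic verification of RSC
and RSM for each model, which is a separate matter that we do not
revisit.

\subsection{Geometric convergence of composite gradient}

For the regularized problem, set
\begin{equation*}
\gbar := \gl - 64\tl\Psi^2, \qquad
g := \frac{\gbar}{4\gu}, \qquad
w := \frac{64\tu\Psi^2}{\gbar}, \qquad
\xi := \frac{1}{1-w},
\end{equation*}
and $\beta := 2(g+2w)\tl + 8\tu + 2\tl$. The contraction coefficient and
the tolerance are now
\begin{equation}
\label{EqnConstLag}
\kappa := (1-g+w)\,\xi, \qquad
\epsilon^2 := 8\xi\beta\big(6\Psi\norm{\Delta^*} + 8\sigma\big)^2.
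\end{equation}
Progress is measured by the \emph{excess loss}
$\eta_t := \phi(\theta^t) - \phi(\that)$.

\begin{theorem}
\label{ThmLag}
Assume RSC and RSM with $0 < \gbar \leq 2\gu$. Let $\that$ solve the
problem~\eqref{EqnReg}, where $\tstar$ is feasible and
$\lam \geq 2\Reg^*(\nabla\Loss(\tstar))$, and suppose that
\begin{equation}
\label{EqnHypLag}
\kappa \in [0,1) \qquad \text{and} \qquad
\frac{32\rbar\,\xi\beta}{1-\kappa} \leq \lam.
\end{equation}
Then for every $\delta^2 \geq \epsilon^2/(1-\kappa)$ and every
$t \geq 0$, the composite gradient iterates satisfy
\begin{equation}
\label{EqnStepLag}
\eta_{t+1} \leq \Big(1 - \frac{\gbar}{4\gu}\Big)\max\{\eta_t,\delta^2\}
\leq \kappa\max\{\eta_t,\delta^2\}.
\end{equation}
Consequently $\eta_t \leq \max\{\kappa^t\eta_0, \delta^2\}$, so that
$\eta_t \leq \delta^2$ for all
$t \geq \log(\eta_0/\delta^2)/\log(1/\kappa)$.
\end{theorem}

\paragraph{Remarks:}
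Theorem~2 of~\cite{ANW} guarantees $\eta_t \leq \delta^2$ for
\begin{equation}
\label{EqnOldCount}
t \geq \frac{2\log(\eta_0/\delta^2)}{\log(1/\kappa)}
+ \log_2\log_2\Big(\frac{\rbar\lam}{\delta^2}\Big)
\Big(1 + \frac{\log 2}{\log(1/\kappa)}\Big).
\end{equation}
Both terms count iterations, and we read each as zero when it is
negative or undefined. Theorem~\ref{ThmLag} halves the first term and
removes the second. The condition $\gbar \leq 2\gu$ is not displayed in
the original statement, but the original proof relies on it when it
takes $\gbar/(2\gu) \in (0,1)$ as the weight of a convex combination. It
holds whenever $\gl \leq \gu$. Appendix~\ref{AppNormal} shows that it
costs no generality when $\Omega'$ has non-empty interior, as in all the
examples of~\cite{ANW}.

\section{Proofs}
\label{SecProofs}

Throughout this section, we measure the optimization error in two norms,
writing
\[
a_t := \norm{\theta^t - \that} \qquad \text{and} \qquad
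r_t := \Reg(\theta^t - \that).
\]
Note that $\Reg(\theta^{t+1}-\theta^t) \leq r_t + r_{t+1}$.
Decomposability enters only through the following inequality.

\begin{lemma}
\label{LemCone}
For all $x, y \in \real^d$ and $m \in \M$,
\[
\Reg(y-x) \leq \Reg(y) - \Reg(x) + 2\Psi\norm{y-x} + 2\Reg(x-m).
\]
\end{lemma}

\begin{proof}
Write $y - x = u + v$ with $u \in \Mbar$ and $v \in \Mbar^\perp$. Since
$m + v = y - u - (x-m)$,
\[
\Reg(x) - \Reg(x-m) + \Reg(v) \leq \Reg(m) + \Reg(v) = \Reg(m+v)
\leq \Reg(y) + \Reg(u) + \Reg(x-m).
\]
Insert the resulting bound on $\Reg(v)$ into
$\Reg(y-x) \leq \Reg(u) + \Reg(v)$, and use
$\Reg(u) \leq \Psi\norm{u} \leq \Psi\norm{y-x}$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmCon}}

Let $H := \frac{\gu}{2}\norm{\cdot}^2 - \Loss$. The
update~\eqref{EqnProj} is the map
$\theta \mapsto \Pi(\nabla H(\theta)/\gu)$, and first-order optimality
says that $\that$ is a fixed point of this map. The projection satisfies
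$\norm{\Pi x - \Pi y}^2 \leq \ip{x-y}{\Pi x - \Pi y}$, as one sees by
adding $\ip{x - \Pi x}{\Pi y - \Pi x} \leq 0$ to the same inequality
with $x$ and $y$ exchanged. Hence
\begin{align*}
\gu a_{t+1}^2
&\leq \ip{\nabla H(\theta^t) - \nabla H(\that)}{\theta^{t+1} - \that}\\
&= \Tay_H(\theta^{t+1};\that) + \Tay_H(\that;\theta^t)
- \Tay_H(\theta^{t+1};\theta^t),
\end{align*}
where the identity holds because the values of $H$ cancel. Since
$\Tay_H(x;y) = \frac{\gu}{2}\norm{x-y}^2 - \TL(x;y)$, we may bound the
first two terms by RSC and the third by RSM. After multiplying by two
and rearranging, we obtain
\begin{equation}
\label{EqnThree}
(\gu+\gl)\,a_{t+1}^2 \leq (\gu-\gl)\,a_t^2
+ 2\tl(r_t^2 + r_{t+1}^2) + 2\tu(r_t + r_{t+1})^2.
\end{equation}

Every iterate has $\Reg(\theta^s) \leq \rho = \Reg(\that)$. Thus
Lemma~\ref{LemCone}, with $(x,y,m) = (\that,\theta^s,\tstar_{\M})$,
gives $r_s \leq 2\Psi a_s + \nu$, where
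$\nu := 2\Reg(\Delta^*) + 2\sigma$. By the inequalities
$(p+q)^2 \leq 2p^2 + 2q^2$ and $(p+q+z)^2 \leq 2p^2 + 4q^2 + 4z^2$,
\[
r_s^2 \leq 8\Psi^2a_s^2 + 2\nu^2 \qquad \text{and} \qquad
(r_t+r_{t+1})^2 \leq 8\Psi^2a_t^2 + 16\Psi^2a_{t+1}^2 + 16\nu^2.
\]
Substituting into~\eqref{EqnThree} yields
\[
\big\{\gu + \gl - 16\Psi^2(2\tu+\tl)\big\}\,a_{t+1}^2
\leq \big\{\gu - \gl + 16\Psi^2(\tu+\tl)\big\}\,a_t^2
+ (32\tu + 8\tl)\nu^2.
\]
The hypothesis $\kappa < 1$ is equivalent to $\gl > 16\Psi^2(2\tu+\tl)$,
so the left side is at least $\gu a_{t+1}^2$. By the
definitions~\eqref{EqnConstCon} and $\kappa > 0$, the right side is at
most $\gu(\kappa a_t^2 + \epsilon^2)$. This proves~\eqref{EqnStepCon},
and~\eqref{EqnRateCon} follows by induction. \qed

\subsection{Proof of Theorem~\ref{ThmLag}}

The following lemma takes the place of the epochs. It holds on the whole
feasible set and makes no reference to the algorithm. Put
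$\bar{\nu} := 8\Psi\norm{\Delta^*} + 8\sigma$.

\begin{lemma}
\label{LemLinear}
If $\tstar \in \Ball(\rbar)$ and
$\lam \geq 2\Reg^*(\nabla\Loss(\tstar))$, then every
$\theta \in \Ball(\rbar)$ satisfies
\[
\Reg^2(\theta-\that) \leq 32\Psi^2\norm{\theta-\that}^2 + 2\bar{\nu}^2
+ \frac{8\rbar}{\lam}\big(\phi(\theta) - \phi(\that)\big).
\]
\end{lemma}

\begin{proof}
Write $r = \Reg(\theta-\that)$, $a = \norm{\theta-\that}$ and
$\eta = \phi(\theta) - \phi(\that) \geq 0$. Then
\[
\frac{\eta}{\lam} \geq \frac{\phi(\theta) - \phi(\tstar)}{\lam}
\overset{(i)}{\geq}
\Reg(\theta) - \Reg(\tstar) - \tfrac12\Reg(\theta-\tstar)
\overset{(ii)}{\geq}
\tfrac12\Reg(\theta-\tstar) - 2\Psi\norm{\theta-\tstar} - 2\sigma.
\]
Step (i) uses the convexity of $\Loss$ and the condition on $\lam$, and
step (ii) is Lemma~\ref{LemCone} with
$(x,y,m) = (\tstar,\theta,\tstar_{\M})$. Adding this bound to its
special case $\theta = \that$, and using the triangle inequality in both
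norms, gives
\begin{equation}
\label{EqnConeLag}
r \leq 4\Psi a + \bar{\nu} + 2\eta/\lam.
\end{equation}
Now multiply by $r$, and use $r \leq 2\rbar$ in the last term only:
\[
r^2 \leq r(4\Psi a + \bar{\nu}) + \frac{4\rbar\eta}{\lam}
\leq \frac{r^2}{2} + 16\Psi^2a^2 + \bar{\nu}^2
+ \frac{4\rbar\eta}{\lam}. \qedhere
\]
\end{proof}

We turn to the theorem. Since $0 < g \leq 1/2$, the hypothesis
$\kappa \in [0,1)$ forces $\xi \geq 1$. It follows that
$\kappa \geq 1-g$ and $(1-\kappa)/\xi = g - 2w > 0$. Fix $t$, and set
\[
E := \max\{\eta_t, \eta_{t+1}, \delta^2\}, \qquad
V := 2\bar{\nu}^2 + 8\rbar E/\lam.
\]
The conditions on $\delta$ and $\lam$ give
$8\beta(3\bar{\nu}/4)^2 \leq (g-2w)\delta^2$ and
$32\rbar\beta \leq (g-2w)\lam$, whence
\begin{equation}
\label{EqnV}
\beta V \leq \big(\tfrac49 + \tfrac14\big)(g-2w)E \leq (g-2w)E.
\end{equation}
By Lemma~\ref{LemLinear}, we have $r_s^2 \leq 32\Psi^2a_s^2 + V$ for
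$s \in \{t,t+1\}$. Therefore RSC gives
\begin{equation}
\label{EqnGrowth}
\TL(\that;\theta^t) \geq \frac{\gbar}{2}a_t^2 - \tl V
\qquad \text{and} \qquad
\eta_{t+1} \geq \TL(\theta^{t+1};\that)
\geq \frac{\gbar}{2}a_{t+1}^2 - \tl V.
\end{equation}
Here $\eta_{t+1} \geq \TL(\theta^{t+1};\that)$ restates the optimality
condition
$\ip{\nabla\Loss(\that)}{\theta-\that}
+ \lam\{\Reg(\theta) - \Reg(\that)\} \geq 0$
at the feasible point $\theta = \theta^{t+1}$.

Next, RSM gives
$\phi(\theta^{t+1}) \leq \phi_t(\theta^{t+1})
+ 2\tu(r_t^2 + r_{t+1}^2)$.
For any $\alpha \in [0,1]$, the definition of the update gives
$\phi_t(\theta^{t+1}) \leq \phi_t((1-\alpha)\theta^t + \alpha\that)$.
Expanding the right side by~\eqref{EqnComp} and using the convexity of
$\Reg$, we find that
\begin{equation}
\label{EqnSegment}
\eta_{t+1} \leq (1-\alpha)\eta_t - \alpha\TL(\that;\theta^t)
+ \frac{\gu\alpha^2}{2}a_t^2 + 2\tu(r_t^2 + r_{t+1}^2).
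\end{equation}
Take $\alpha = 2g$, so that $\gu\alpha^2 = g\gbar$, and note that
$2\tu r_s^2 \leq w\gbar a_s^2 + 2\tu V$ for $s \in \{t,t+1\}$. Then
\begin{align*}
\eta_{t+1}
&\overset{(i)}{\leq} (1-2g)\eta_t - (g-2w)\frac{\gbar}{2}a_t^2
+ w\gbar a_{t+1}^2 + (2g\tl + 4\tu)V\\
&\overset{(ii)}{\leq} (1-2g)\eta_t + 2w\eta_{t+1} + \beta V\\
&\overset{(iii)}{\leq} (1-g)E.
\end{align*}
Step (i) uses the first bound in~\eqref{EqnGrowth}. Step (ii) drops the
term in $a_t^2$, and uses the second bound in~\eqref{EqnGrowth} together
with $2(g+w)\tl + 4\tu \leq \beta$. Step (iii) uses~\eqref{EqnV}. If
$E = \eta_{t+1}$, this inequality forces $\eta_{t+1} = 0$. Otherwise
$E = \max\{\eta_t,\delta^2\}$. In both cases~\eqref{EqnStepLag} holds,
and the remaining claims follow by induction. \qed

\subsection{Proof of Corollary~\ref{CorExact}}

Since $\Reg(\that) \leq \Reg(\tstar)$, Lemma~\ref{LemCone} with
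$x = m = \tstar$ and $y = \that$ gives
$\Reg(\Delta^*) \leq 2\Psi\norm{\Delta^*}$. Substitute this bound and
$\sigma = 0$ into the definition~\eqref{EqnConstCon}. \qed

\section{Discussion}

Under restricted strong convexity and smoothness, both gradient methods
obey a one-step contraction that is valid from the first iteration. The
proofs also show where each hypothesis is used. Theorem~\ref{ThmCon}
never uses the convexity of the loss, and needs only that $\that$ is a
fixed point of the update with $\Reg(\that) = \rho$. In
Theorem~\ref{ThmLag}, convexity of the loss is used once, in step (i) of
Lemma~\ref{LemLinear}. The side constraint serves only to supply the
bound $r \leq 2\rbar$ in that lemma, and the second condition
in~\eqref{EqnHypLag} ensures that the resulting multiple of the excess
loss is smaller than the progress made in one step.

\appendix

\section{Two conventions in the original statements}
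\label{AppConv}

\subsection{Feasibility of the starting point}
\label{AppStart}

Take $\Omega = \real^d$, $\Reg = \norm{\cdot}_1$, $\rho = 1$,
$\tstar = e_1$, $\M = \Mbar = \operatorname{span}(e_1)$ and
\[
\Loss(\theta) = \tfrac12\norm{\theta - e_1}^2
+ \tfrac{1}{64}\ip{\mathbf{1}}{\theta - e_1}^2.
\]
Then $\that = e_1$, and RSC and RSM hold with $\gl = \gu = 1$, $\tl = 0$
and $\tu = 1/64$. Thus $\kappa = 1/3$ and $\epsilon = 0$
in~\eqref{EqnConstCon}. From the infeasible point
$\theta^0 = e_1 + (32/d)\mathbf{1}$, the update gives
$\theta^1 = \Pi(e_1 - \mathbf{1})$, whose first coordinate is zero. For
$d > 1024$, we get
$\norm{\theta^1-\that}^2 \geq 1 > \norm{\theta^0-\that}^2$. Hence even
the original form of Theorem~\ref{ThmCon} needs a feasible start.

\subsection{The upper bound on the effective curvature}
\label{AppNormal}

Keep all hypotheses of Theorem~\ref{ThmLag} except $\gbar \leq 2\gu$.
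Suppose that $\Omega'$ has non-empty interior, and that $\xi > 0$, as
the definition~\eqref{EqnConstLag} of the squared tolerance presupposes.
If $\Mbar \neq \{0\}$, compare RSC and RSM at two distinct points whose
difference lies in $\Mbar$. This gives
$\gl - 2\tl\Psi^2 \leq \gu + 2\tu\Psi^2$, and hence
$\gbar \leq \gu + w\gbar/32$. Since $w < 1$, the condition
$\gbar \leq 2\gu$ holds automatically.

There remains the degenerate case $\Mbar = \{0\}$ with $\gl > 2\gu$.
Here $\Psi = w = 0$, and the hypotheses give $32\rbar\beta \leq \lam$
and $8\beta\bar{\nu}^2 \leq \delta^2$. Inequality~\eqref{EqnSegment}
with $\alpha = 1$, combined with RSC, shows that
$\eta_{t+1} \leq \frac{\beta}{2}\max\{r_t^2, r_{t+1}^2\}$. Put
$B := \rbar\lam$. The bounds $r_s \leq 2\rbar$ and~\eqref{EqnConeLag}
give, respectively,
\[
\eta_{t+1} \leq \frac{B}{16} \qquad \text{and} \qquad
\eta_{t+1} \leq \frac{\delta^2}{8}
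+ \frac{\eta_t^2 + \eta_{t+1}^2}{8B}.
\]
Together these imply $\eta_{t+1} \leq \max\{\delta^2, \eta_t^2/B\}$, and
so $\eta_t \leq \max\{\delta^2, 2^{-2^t}B\}$ for $t \geq 1$. Thus
$\max\{1, \log_2\log_2(B/\delta^2)\}$ iterations suffice, in agreement
with the count~\eqref{EqnOldCount}.

\end{document}
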